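\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Eg}{\mathcal{E}_g}

\begin{document}

\title{Stability and steady state of Kalman-Bucy filtering under drift uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider a linear filtering model with constant coefficients whose noises have uncertain bounded drifts. The uncertainty is described by a $g$-expectation with a deterministic, time-independent, convex Lipschitz generator. We prove that the worst-case risk of a wrongly initialized minimum mean square estimator (MMSE) approaches the minimax risk, for every initial error, if and only if the system is stabilizable and detectable. The uncertainty need not be small. Under this condition the convergence is exponential, and the minimax risk reaches a steady state exponentially fast. A linear observer with a finite-memory correction is then minimax in the long run, up to an error that is exponentially small in the memory length. For $\kappa$-ignorance in both the signal and the observation, the exponential rate can be chosen independent of the size of the uncertainty. Differently initialized estimators also merge in mean square: under every prior if the uncertainty is small, and under the reference measure if the generator has a Lipschitz gradient that vanishes at the origin.

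\medskip
\textbf{Key words.} Kalman-Bucy filtering; drift uncertainty; $g$-expectation; minimax estimation; exponential stability; detectability; relative entropy

\medskip
\textbf{AMS subject classifications.} 93E11, 60G35, 62M20, 93E15

\section{Introduction}

The theory of Kalman and Bucy \cite{KB} has two parts. The first identifies the optimal filter on a finite horizon. The second shows that this filter can be run indefinitely, because it reaches a steady state and recovers from a wrong initial condition. The first part has been extended to models with drift uncertainty. This paper is about the second.

We begin with the classical statement. Under a probability measure $\PP$, let
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
dx_t=Bx_t\,dt+\Sigma\,dw_t, & x_0=a,\\
dm_t=Hx_t\,dt+dv_t, & m_0=0,
\end{array}
\right.
\end{equation}
where $w$ and $v$ are independent Brownian motions and only $m$ is observed. Suppose that $(B,\Sigma)$ is stabilizable and $(H,B)$ is detectable. Then the solution of the Riccati equation converges exponentially, and the extra mean square error caused by a wrong value of $a$ decays exponentially (see Kwakernaak and Sivan \cite{KS}).

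In the uncertainty model of Chen and Epstein \cite{CE}, the measure $\PP$ is replaced by a family of priors $P^\theta$, under which $(w,v)$ has an arbitrary adapted drift $\theta$ bounded by a constant $\mu$. Ji, Kong and Sun \cite{JKS1,JKS2} introduced the corresponding filtering problem. Ji, Kong, Sun and Zhang \cite{JKSZ} treated its general form
\begin{equation}\label{game}
V_T=\inf_\zeta\Eg\big[|x_T-\zeta|^2\big]
=\inf_\zeta\sup_\theta E^\theta\Big[|x_T-\zeta|^2-\int_0^Tg^*(\theta_t)\,dt\Big],
\end{equation}
where $\zeta$ is any function of the observations and $g^*$ is a convex penalty. They showed that the minimizer, called the MMSE, is the conditional mean under a worst-case prior $P^{\theta^*}$. This prior is obtained by compactness and depends on $T$. Its filtering equations are not closed, so the Riccati argument is not available.

Earlier long-time results are of two kinds. The first concerns uncertainty models with a linear robust filter. For the relative entropy model of Levy and Nikoukhah \cite{LN}, Zorzi and Levy \cite{ZL1,ZL2} proved convergence when the tolerance is small enough. Kargin, Hajar, Malik and Hassibi \cite{KHMH} treated Wasserstein uncertainty on an infinite horizon. The second kind concerns the Bayes filter of one fixed model. See Ocone and Pardoux \cite{OP}, Douc et al.\ \cite{DGLM}, van Handel \cite{vH}, Bui and Rubenthaler \cite{BR}, and the recent papers \cite{GACM,NP}. Neither kind covers \eqref{game}. Here the model behind the filter changes with the horizon, and the error must be controlled under all priors at once. To our knowledge, no stability theorem was known for this problem, even in dimension one.

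Let $R_T(a)$ be the worst-case risk of the MMSE when its initial condition is wrong by $a$. We assume constant coefficients and a deterministic, time-independent, convex Lipschitz generator $g$. We prove that $R_T(a)-V_T\to0$ for all $a$ exactly when the system is stabilizable and detectable. In that case, for every $\mu$,
\[
0\le R_T(a)-V_T\le C_\mu(1+|a|^2)e^{-\lambda T},\qquad
0\le V_\infty-V_T\le C_\mu e^{-\lambda T}
\]
with some $\lambda>0$ (Theorems \ref{main} and \ref{steady}). As a consequence, solving \eqref{game} once, on a horizon of order $\log(1/\varepsilon)$, gives a time-invariant filter that is $\varepsilon$-minimax at all large times.

For $\kappa$-ignorance in both equations we prove more: $\lambda$ can be chosen independent of $\mu$, and so can $C$ in the bound $V_\infty-V_T\le C(1+\mu)^2e^{-\lambda T}$ (Theorem \ref{uniform}). This is a property of the game and not of the individual priors, whose Bayes filters may need a time exponential in $\mu^2$ to forget. Under additional restrictions on $g$ we also obtain convergence of the estimators themselves (Theorem \ref{merge}).

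The proof requires no description of $\theta^*$. We first show that the Bayes filter of any prior stays accurate when the data come from another law. Since the MMSE is optimal conditionally on the past observations, this leads to a linear bound for its conditional excess risk in terms of the same game on shorter horizons. That bound closes a renewal inequality. Several ingredients are adapted from other subjects: the entropy formula of F\"ollmer \cite{Fo}, the variational view of Bayes' rule (compare Mitter and Newton \cite{MN}), coupling by a change of drift \cite{ATW}, Widman's hole-filling device \cite{Wi}, and the distinction between small and large states in proofs of Harris' theorem \cite{HM}. Filters with limited memory go back to Jazwinski \cite{Ja}.

Section 2 sets up the problem, and Section 3 estimates the MMSE under a wrong law. Section 4 proves stability and convergence to the steady state. Section 5 gives the rate that is uniform in $\mu$, and Section 6 treats convergence of the estimators. The Appendix states the standard results that we use.

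\section{Preliminaries and problem formulation}

Let $W=(w,v)$ be the canonical Brownian motion in $\R^{d}\times\R^{d'}$ under the Wiener measure $\PP$. Its filtration $(\F_t)$ is completed on each finite horizon. For a path $y$, write $y^{(s)}=y_{s+\cdot}-y_s$. Relative entropy is denoted by $D(\cdot\|\cdot)$. By a \emph{law} on $\F_t$ we always mean a probability $Q$ with $D(Q\|\PP)<\infty$. Such a law has a \emph{drift} $h$, meaning that $W-\int h\,dr$ is a $Q$-Brownian motion (Theorem \ref{entropy}).

\subsection{Priors and convex $g$-expectation}

Throughout, $g:\R^{d+d'}\to\R$ is convex and $\mu$-Lipschitz for the Euclidean norm, with $\mu>0$ and $g(0)=0$. Its conjugate $g^*(\theta)=\sup_z(z\cdot\theta-g(z))$ is nonnegative and is infinite for $|\theta|>\mu$. It vanishes at any fixed $\theta^0\in\partial g(0)$.

Let $\Theta$ be the set of progressively measurable processes with $|\theta_t|\le\mu$, and let $P^\theta$ be the law with drift $\theta$. Our sign for $\theta$ is opposite to that of \cite{JKSZ}. For an $\F_T$-measurable $\xi\ge0$, set
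\begin{equation}\label{dual}
\Eg[\xi]=\sup_\theta E^\theta\Big[\xi-\int_0^Tg^*(\theta_t)\,dt\Big],
\end{equation}
where the supremum is over those $\theta\in\Theta$ with finite expected penalty. If $\xi\in L^2(\PP)$, then $\Eg[\xi]=Y_0$, where
\begin{equation}\label{bsde}
dY_t=-g(Z_t)\,dt+Z_t\cdot dW_t,\qquad Y_T=\xi
\end{equation}
(Theorem \ref{bsdefacts}). The case $g(z)=\kappa\sum_i|z_i|$ is $\kappa$-ignorance in both equations.

\subsection{The MMSE and its stability}

Let $(x^a,m^a)$ solve \eqref{system}, with $a\in\R^n$ and constant matrices $B,\Sigma,H$. The matrix $\Sigma\Sigma^\intercal$ may be singular. Write $(x,m)=(x^0,m^0)$, and put
\[
\Z_t=\sigma(m_r:r\le t),\qquad \X_t=\Z_t\vee\sigma(x_t).
\]
The differences $x^a-x$ and $m^a-m$ are deterministic. Hence the value $V_T$ in \eqref{game}, with $\zeta$ ranging over all $\Z_T$-measurable vectors, does not depend on the known initial state. We set $V_0=0$.

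The next lemma is the finite-horizon result of \cite[Section 3]{JKSZ}. We include a proof because we need it in saddle point form.

\begin{lemma}\label{saddle}
For each $T>0$ there is $\theta^*=\theta^{*,T}\in\Theta$ such that, with $E^*=E^{\theta^*}$, $\hat x_T=E^*[x_T|\Z_T]$ and $\xi=|x_T-\hat x_T|^2$,
\[
V_T=\Eg[\xi]=E^*\Big[\xi-\int_0^Tg^*(\theta^*_t)\,dt\Big].
\]
Every $\Z_T$-measurable $\zeta$ satisfies
\begin{equation}\label{pyth}
\Eg[|x_T-\zeta|^2]\ge V_T+E^*|\zeta-\hat x_T|^2.
\end{equation}
\end{lemma}

\begin{proof}
The densities of the priors form a bounded convex subset of $L^2(\PP)$, on which the expected penalty $\pi$ is convex \cite[Lemmas 3.1 and 3.2]{JKSZ}. If such densities converge in $L^2$, It\^o's isometry shows that the limit belongs to the same set and that the drifts converge in measure. By Fatou's lemma, $\pi$ is lower semicontinuous. Thus $J(P)=\inf_\zeta E_P|x_T-\zeta|^2-\pi(P)$ is concave and weakly upper semicontinuous, and it has a maximizer $P^*=P^{\theta^*}$.

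Let $P$ be a prior with $\pi(P)<\infty$. Let $\zeta_\epsilon$ be the conditional mean of $x_T$ under $(1-\epsilon)P^*+\epsilon P$. Maximality and the convexity of $\pi$ give
\[
J(P^*)\ge(1-\epsilon)J(P^*)+\epsilon\big(E_P|x_T-\zeta_\epsilon|^2-\pi(P)\big).
\]
By Bayes' formula, $\zeta_\epsilon\to\hat x_T$ almost surely as $\epsilon\to0$. Fatou's lemma yields $E_P\xi-\pi(P)\le J(P^*)$. Hence $\Eg[\xi]\le J(P^*)\le V_T\le\Eg[\xi]$. Inequality \eqref{pyth} follows by taking $\theta=\theta^*$ in \eqref{dual}.
\end{proof}

The MMSE $\hat x_T$ is therefore unique. It has all moments, since $x_T$, the density of $P^*$ and its inverse do. Write $\hat x_T=\Phi_T(m)$ with $\Phi_T$ Borel. The MMSE for the initial state $b$ is
\[
\Phi_T^b(y)=e^{BT}b+\Phi_T\Big(y-\int_0^\cdot He^{Bt}b\,dt\Big).
\]
The distributions of the $m^a$ are equivalent on $[0,T]$, so $\Phi_T^b(m^a)$ is well defined. Its error depends only on $a-b$. It is therefore enough to study
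\[
R_T(a)=\Eg\big[|x^a_T-\Phi_T(m^a)|^2\big],
\]
which satisfies $R_T(a)\ge R_T(0)=V_T$.

\begin{definition}
The MMSE is \emph{stable} if $R_T(a)-V_T\to0$ as $T\to\infty$ for every $a\in\R^n$.
\end{definition}

For a given horizon $T$, let $(Y,Z)$ solve \eqref{bsde} with $\xi=|x_T-\hat x_T|^2$. The \emph{conditional excess risk} is
\[
\Delta_s=Y_s-V_{T-s},\qquad 0\le s\le T.
\]

\begin{lemma}\label{excess}
The variable $\Delta_s$ is nonnegative and $\X_s$-measurable, and $V_T$ is nondecreasing in $T$. Moreover, $\theta^*\in\partial g(Z)$ almost everywhere, and
\begin{equation}\label{Ystar}
Y_s=E^*\Big[\xi-\int_s^Tg^*(\theta^*_t)\,dt\,\Big|\,\F_s\Big].
\end{equation}
In particular, $Y$ and $\Delta$ are $P^*$-submartingales.
\end{lemma}

\begin{proof}
The loss $\xi$ is a function of $(x_s,m|_{[0,s]})$ and $W^{(s)}$. With the first argument frozen, it is the loss of an estimator on the horizon $T-s$ with a known initial state. Theorem \ref{bsdefacts} gives the measurability and $Y_s\ge V_{T-s}$. Hence $V_T=Y_0\ge E^{\theta^0}Y_s\ge V_{T-s}$.

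Take $P^*$-expectations in \eqref{bsde} and compare with Lemma \ref{saddle}. The nonnegative process $g(Z)+g^*(\theta^*)-Z\cdot\theta^*$ then has expected integral zero, so it vanishes. Thus $dY=g^*(\theta^*)\,dt+Z\cdot(dW-\theta^*dt)$, which gives the remaining claims.
\end{proof}

\subsection{Steering and a linear observer}

Let $\CC$ be the controllable subspace of $(B,\Sigma)$. Both $x_T$ and $\hat x_T$ take values in $\CC$. Except in the necessity part of Theorem \ref{main}, we work under the following condition.

\begin{assumption}\label{SD}
The pair $(B,\Sigma)$ is stabilizable and the pair $(H,B)$ is detectable.
\end{assumption}

The restriction of the system to $\CC$ is then detectable, and $B$ is stable on $\R^n/\CC$. So we can fix matrices $F,K$ and a number $c_0>0$ such that $K$ has range in $\CC$ and
\[
|e^{(B+\Sigma F)t}|+|e^{(B-KH)t}|\le Ce^{-2c_0t},\qquad t\ge0.
\]

Put $\nu=1+\mu$. The letter $C$ denotes constants depending only on the system, that is, on $B,\Sigma,H$ and these fixed choices. The letter $M$ denotes constants of the form $e^{C\nu^2}$. Constants $C_\mu$ may depend on the system and on $\mu$, but not otherwise on $g$. All three may change from line to line.

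Suppose that $\dot y=By+\Sigma u$ and $y_0=a$, and put $k=(-u,Hy)$. Substitution in \eqref{system} gives
\begin{equation}\label{shift}
(x^a-y,m^a)(W)=(x,m)\Big(W+\int_0^\cdot k_t\,dt\Big).
\end{equation}
We use two choices of $u$, both linear in $a$.
\begin{itemize}
\item \emph{Exact steering}, for $a\in\CC$: $u$ and $y$ vanish for $t\ge1$, and $|k_t|\le C|a|$.
\item \emph{Feedback steering}, for $a\in\R^n$: $u=Fy$, and $|y_t|+|k_t|\le C|a|e^{-2c_0t}$.
\end{itemize}

Define the observer $\bar x$, its residual $I$ and its error $e=x^a-\bar x$ by
\[
d\bar x_t=B\bar x_t\,dt+K\,dI_t,\qquad dI_t=dm^a_t-H\bar x_t\,dt,\qquad \bar x_0=0,\quad I_0=0.
\]
Then
\begin{equation}\label{error}
de_t=Be_t\,dt+\Sigma\,dw_t-K\,dI_t,\qquad dI_t=He_t\,dt+dv_t,\qquad e_0=a.
\end{equation}
The paths $I$ and $m^a$ determine each other causally, by maps that do not depend on $a$. Every estimator can thus be written as $\bar x_T+\Psi(I)$, with error $e_T-\Psi(I)$. We write
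\[
\Phi_T(m^a)=\bar x_T+\Psi_T(I).
\]
The pair $(e_{s+\cdot},I^{(s)})$ solves \eqref{error} with initial value $e_s$ and noise $W^{(s)}$. Finally, for a law $Q$ with drift $h$, variation of constants gives
\begin{equation}\label{ebound}
E_Q|e_s|^2\le C\Big(1+|a|^2e^{-4c_0s}+\int_0^se^{-2c_0(s-r)}E_Q|h_r|^2\,dr\Big).
\end{equation}

\section{The MMSE under a wrong law}

In this section $a=0$ unless stated otherwise. For a law $Q$ on $\F_s$, let $Q\otimes\theta$ be its continuation with drift $\theta$ after time $s$.

\subsection{Accuracy of Bayes filters}

\begin{lemma}\label{couple}
Let $\theta\in\Theta$ and $s\le t$. Let $Q'$ be a law on $\F_t$ with drift $h$, and let $Q$ be a law on $\F_s$ that agrees with $Q'$ on $\Z_s$. Then $Q$ has an extension $\tilde Q$ to $\F_t$ that agrees with $Q'$ on $\Z_t$, agrees with $Q'$ on $\X_t$ if $t\ge s+1$, and satisfies
\[
D(\tilde Q\|Q\otimes\theta)\le C\Big(E_Q|e_s|^2+E_{Q'}|e_s|^2+\int_s^t(\mu^2+E_{Q'}|h_r|^2)\,dr\Big).
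\]
\end{lemma}

\begin{proof}
Draw $W'$ from $Q'$. Given $W'$, draw $\tilde W|_{[0,s]}$ from $Q$ conditioned to produce the same observations on $[0,s]$. The two observers coincide, so
\[
\tilde x_s-x'_s=\tilde e_s-e'_s\in\CC.
\]
Let $y,k$ be the exact steering of this vector, started at time $s$. For $r>s$, put $d\tilde W_r=dW'_r-k_r\,dr$. Then $\tilde m=m'$ and, after time $s$, $\tilde x=x'+y$. Hence the distribution $\tilde Q$ of $\tilde W$ has the required marginals.

In the joint filtration, $\tilde W$ is after time $s$ a Brownian motion with drift $h(W')-k$. Theorem \ref{entropy}, applied conditionally on $\tilde W|_{[0,s]}$, gives
\[
D(\tilde Q\|Q\otimes\theta)\le\frac12E\int_s^t|h_r(W')-k_r-\theta_r(\tilde W)|^2\,dr.
\]
Since $\int|k_r|^2dr\le C|\tilde e_s-e'_s|^2$, the bound follows.
\end{proof}

\begin{proposition}\label{iss}
There is $\omega\in(0,c_0/2]$, depending only on the system, with the following property. For a law $Q'$ on $\F_t$ with drift $h$, put
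\[
N_t(Q')=\nu^2+\int_0^te^{-2\omega(t-r)}E_{Q'}|h_r|^2\,dr.
\]
Then, for every $\theta\in\Theta$,
\[
E_{Q'}\Big[|e_t|^2+E^\theta\big[|e_t|^2\,\big|\,\Z_t\big]\Big]\le CN_t(Q').
\]
\end{proposition}

\begin{proof}
The first term is covered by \eqref{ebound}. Let $Q$ be the law that agrees with $Q'$ on $\Z_t$ and has the same conditional distribution given $\Z_t$ as $P^\theta$. The second term equals $E_Q|e_t|^2$. By the chain rule, $Q$ minimizes $D(\cdot\|P^\theta)$ among the laws that agree with $Q'$ on $\Z_t$.

Write the drift of $Q$ as $\theta+u$, and put $f(r)=E_Q|u_r|^2$ and $b(r)=E_{Q'}|h_r|^2$. Both functions are integrable. For $s\le t$, apply Lemma \ref{couple} to $Q|_{\F_s}$. Minimality and the chain rule give
\[
\frac12\int_s^tf(r)\,dr\le D\big(\tilde Q\,\big\|\,Q|_{\F_s}\otimes\theta\big).
\]
Together with \eqref{ebound}, this yields
\[
\int_s^tf\le C\nu^2(1+t-s)+C\int_0^se^{-2c_0(s-r)}(f+b)(r)\,dr+C\int_s^tb.
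\]
Integrate in $s$ against the measure $\delta_0(ds)+2\omega e^{2\omega s}ds$, which gives mass $e^{2\omega r}$ to $[0,r]$. For $\omega\le c_0/2$ we obtain
\[
\int_0^te^{2\omega r}f\le C(\omega)\nu^2e^{2\omega t}+C\omega\int_0^te^{2\omega r}(f+b)+C\int_0^te^{2\omega r}b,
\]
where only $C(\omega)$ depends on $\omega$. Fix $\omega$ with $C\omega\le1/2$. Then
\[
\int_0^te^{-2\omega(t-r)}f(r)\,dr\le CN_t(Q'),
\]
and \eqref{ebound} for $Q$ proves the claim.
\end{proof}

\subsection{A linear bound for the excess risk}

Fix the horizon $T$, and define
\[
A_s=\sup_Q\frac{E_Q\Delta_s}{N_s(Q)},\qquad0\le s\le T,
\]
where $Q$ ranges over all laws on $\F_s$.

\begin{lemma}\label{basic}
We have $A_s\le C$. Let $Q$ be a law on $\F_s$ with drift $h$, let $s\le t\le T$, and put $C_0=1+1/(2\omega)$. Then
\begin{align}
E_Q\Delta_s&\le A_t\big(C_0\nu^2+e^{-2\omega(t-s)}N_s(Q)\big),\label{wait}\\
\|\Delta_s\|_{L^4(Q)}&\le CA_s\Big(\nu^2+\int_0^se^{-2\omega(s-r)}\|h_r\|_{L^8(Q)}^2\,dr\Big).\label{L4}
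\end{align}
\end{lemma}

\begin{proof}
The submartingale property gives $E_Q\Delta_s\le E_{Q\otimes\theta^*}\Delta_t$, and $N_t(Q\otimes\theta^*)$ is at most the bracket in \eqref{wait}. Since $\Delta_T=|e_T-E^*[e_T|\Z_T]|^2$, Proposition \ref{iss} gives $A_T\le C$. Then \eqref{wait} with $t=T$ gives $A_s\le C$.

Let $f$ be a bounded probability density with respect to $Q$, and put $U=\int_0^se^{-2\omega(s-r)}|h_r|^2dr$. By Theorem \ref{entropy}, the drift of $fQ$ is $h+u$, where $E_{fQ}\int|u_r|^2dr=2E_Q[f\log f]$. Therefore
\begin{equation}\label{tilt}
N_s(fQ)\le\nu^2+2E_Q[fU]+4E_Q[f\log f].
\end{equation}
Jensen's inequality gives $E_Q[f\log f]\le4\log\|f\|_{4/3}$. Hence
\[
E_Q[f\Delta_s]\le CA_s\|f\|_{4/3}\big(\nu^2+\|U\|_4\big).
\]
Duality and Minkowski's inequality now give \eqref{L4}.
\end{proof}

Next we measure the cost of not knowing the initial state. Let $\gamma_T$ be the infimum of those $\gamma\ge0$ for which some Borel map $\Psi$ satisfies
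\begin{equation}\label{gamma}
\Eg\big[|e_T-\Psi(I)|^2\big]\le V_T+\gamma(\nu^2+|a|^2)\quad\text{for every initial state }a\in\CC.
\end{equation}
The choice $\Psi=0$ shows that $\gamma_T\le C$. It also shows that $V_\infty:=\lim_TV_T\le C\nu^2$. With $j$ running over integers, put
\[
\Gamma_T=e^{-\omega T}+\sum_{0\le j\le T}e^{-\omega j}\gamma_{T-j}.
\]
Directly from this definition,
\begin{equation}\label{Gshift}
\Gamma_{T-j}\le e^{\omega j}\Gamma_T\quad\text{for integers }0\le j\le T.
\end{equation}

\begin{lemma}\label{subgame}
For $0\le s\le T$,
\begin{equation}\label{sub}
E^*[\Delta_s|\Z_s]\le\gamma_{T-s}\big(\nu^2+E^*[|e_s|^2|\Z_s]\big).
\end{equation}
Consequently, $V_\infty-V_S\le C\nu^2\gamma_S$ for all $S\ge0$.
\end{lemma}

\begin{proof}
Let $\Psi,\gamma$ satisfy \eqref{gamma} on the horizon $S=T-s$, and put $\zeta=\bar x_T+\Psi(I^{(s)})$. Given $\F_s$, the continuation of $\theta^*$ is an admissible drift, and $e_s\in\CC$. Hence
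\[
E^*\Big[|x_T-\zeta|^2-\int_s^Tg^*(\theta_t^*)\,dt\,\Big|\,\F_s\Big]\le V_S+\gamma(\nu^2+|e_s|^2).
\]
Since $\hat x_T$ is the conditional mean, $E^*[\xi|\Z_s]\le E^*[|x_T-\zeta|^2|\Z_s]$. Now \eqref{sub} follows from \eqref{Ystar}. Taking expectations gives $V_T\le E^*Y_s\le V_S+C\nu^2\gamma_S$. Let $T\to\infty$ with $S$ fixed.
\end{proof}

Inequality \eqref{sub} averages $\Delta_s$ over the filter's own conditional distribution. The next lemma transfers it to arbitrary laws. It is essential that the resulting bound is linear in $\gamma$.

\begin{lemma}\label{harris}
Let $\tau\ge1$ and $1\le s\le T-\tau$. There is $C_\tau$, depending only on the system and on $\tau$, such that
\begin{equation}\label{recursion}
A_s\le e^{C_\tau\nu^2}\delta+4e^{-2\omega\tau}A_{s+\tau}
\end{equation}
with $\delta=\gamma_{T-s}$. If $s=1$, this also holds with $\delta=V_T-V_{T-1}$. Furthermore,
\begin{equation}\label{linear}
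A_s\le M\Gamma_{T-s},\qquad1\le s\le T.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be a law on $\F_s$ and write $N=N_s(Q)$. We first find a probability $Q^\flat$ such that
\begin{equation}\label{flat}
D\big(Q|_{\X_s}\,\big\|\,Q^\flat|_{\X_s}\big)\le CN,\qquad E_{Q^\flat}\Delta_s\le C\delta N.
\end{equation}

For $\delta=\gamma_{T-s}$, let $Q^\flat$ agree with $Q$ on $\Z_{s-1}$ and have the conditional distribution of $P^*$ given $\Z_{s-1}$. Then $Q^\flat=Q^\flat|_{\F_{s-1}}\otimes\theta^*$. Proposition \ref{iss} gives
\[
E_Q|e_{s-1}|^2+E_{Q^\flat}|e_{s-1}|^2\le CN,
\]
and hence also $E_{Q^\flat}|e_s|^2\le CN$. The first bound in \eqref{flat} follows from Lemma \ref{couple} on $[s-1,s]$, because restriction to $\X_s$ does not increase entropy. The second follows from \eqref{sub}, because $dQ^\flat/dP^*$ is $\Z_s$-measurable.

For $s=1$ and $\delta=V_T-V_{T-1}$, take $Q^\flat=P^{\theta^0}$. Theorem \ref{entropy} gives the entropy bound, and $E^{\theta^0}Y_1\le Y_0$ gives $E_{Q^\flat}\Delta_1\le\delta$.

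Now put $L=C_0e^{2\omega\tau}$. If $N\ge L\nu^2$, then \eqref{wait} gives
\[
E_Q\Delta_s\le2e^{-2\omega\tau}A_{s+\tau}N.
\]
Suppose that $N<L\nu^2$, and let $\varphi=dQ/dQ^\flat$ on $\X_s$. By \eqref{flat}, $E_Q\log^+\varphi\le CL\nu^2$. So the event $G=\{\log\varphi>CL^2\nu^2\}$ has $Q(G)\le1/L$. Since $\Delta_s$ is nonnegative and $\X_s$-measurable,
\[
E_Q[\Delta_s;G^c]\le e^{CL^2\nu^2}E_{Q^\flat}\Delta_s\le e^{C_\tau\nu^2}\delta N.
\]
If $Q(G)>0$, then \eqref{tilt} with $f=1_G/Q(G)$ gives $Q(G)N_s(Q(\cdot|G))\le3N$. Applying \eqref{wait} to $Q(\cdot|G)$, we get
\[
E_Q[\Delta_s;G]\le A_{s+\tau}\big(C_0\nu^2/L+3e^{-2\omega\tau}N\big)\le4e^{-2\omega\tau}A_{s+\tau}N.
\]
This proves \eqref{recursion}.

For \eqref{linear}, fix an integer $\tau$ with $e^{\omega\tau}\ge4$. Iterate \eqref{recursion} $\lfloor(T-s)/\tau\rfloor$ times, and bound the last term by $A_t\le C$.
\end{proof}

The following consequence bounds the risk of the MMSE when the drift exceeds the admissible range.

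\begin{proposition}\label{perturb}
On some filtered probability space, let $\tilde W-\int h\,dt$ be a Brownian motion, where
\[
\|h_t\|_8^2\le C(\nu^2+b^2e^{-\omega t})
\]
for a number $b\ge0$. Let $\ell,q$ be nonnegative processes with $E\int_0^T\ell_t\,dt<\infty$ and
\[
z\cdot h_t-g(z)\le\ell_t+q_t|z|\quad\text{for all }z.
\]
Let $s$ be the least nonnegative integer with $b^2e^{-\omega s}\le\nu^2$. Then
\begin{equation}\label{crude}
\|\xi(\tilde W)\|_4\le C(\nu^2+b^2e^{-\omega T})
\end{equation}
and
\[
E\Big[\xi(\tilde W)-\int_0^T\ell_t\,dt\Big]\le V_T+Mb^2\Gamma_T+M\sum_{s\le j<T}\Gamma_{T-j}\sup_{j\le t\le(j+1)\wedge T}\|q_t\|_2.
\]
\end{proposition}

\begin{proof}
Let $Q$ be the distribution of $\tilde W$. By Theorem \ref{entropy} and Jensen's inequality, its drift $h^Q$ satisfies the same $L^8$ bound as $h$. So \eqref{crude} follows from \eqref{L4} at time $T$.

If $s\ge1$, then $\nu^2\le Cb^2e^{-\omega s}$. In the case $s\ge T$, \eqref{crude} therefore gives $E\xi(\tilde W)\le Cb^2\Gamma_T$, and we are done. Assume that $s<T$.

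Let $j\in[s,T)$ be an integer, put $j'=(j+1)\wedge T$, and let $X_t=Y_t-V_{T-j'}$. For a stopping time $\sigma$ with values in $[j,j']$, we have $0\le X_\sigma\le E^*[\Delta_{j'}|\F_\sigma]$. Apply \eqref{L4} to the law that equals $Q$ until $\sigma$ and has drift $\theta^*$ afterwards. This gives $\|X_\sigma\|_{L^4(Q)}\le C\nu^2A_{j'}$.

Under $Q$, the drift of $X$ is bounded in absolute value by $(\mu+|h^Q|)|Z|$. It\^o's formula for $X^2$, localization and Young's inequality give
\[
E_Q\int_j^{j'}|Z_t|^2dt\le2\sup_\sigma E_QX_\sigma^2+4E_Q\int_j^{j'}X_t^2(\mu+|h_t^Q|)^2dt\le C\nu^6A_{j'}^2.
\]
The right side is at most $(M\Gamma_{T-j})^2$. For $j'=j+1$ this follows from \eqref{linear} and \eqref{Gshift}. For $j'=T$ it follows from $A_T\le C\le C\Gamma_{T-j}$.

We may thus take expectations in \eqref{bsde} along $\tilde W$:
\[
E\xi(\tilde W)=E_QY_s+E\int_s^T\big(Z_t\cdot h_t-g(Z_t)\big)dt\le E_QY_s+E\int_s^T(\ell_t+q_t|Z_t|)\,dt.
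\]
If $s=0$, then $Y_s=V_T$. Otherwise, \eqref{linear} and \eqref{Gshift} give
\[
E_QY_s\le V_T+M\nu^2e^{\omega s}\Gamma_T\le V_T+Mb^2\Gamma_T.
\]
The Cauchy-Schwarz inequality on each interval $[j,j']$ finishes the proof.
\end{proof}

\section{Stability and steady state under $g$-expectation}

\begin{lemma}\label{decay}
There is $\lambda\in(0,\omega/2]$, depending only on the system and on $\mu$, such that $\Gamma_T\le C_\mu e^{-\lambda T}$ for all $T\ge0$.
\end{lemma}

\begin{proof}
Let $T\ge1$ and $a\in\CC$, and use exact steering in \eqref{shift}. Since $k$ vanishes after time $1$,
\[
R_T(a)=\sup_\theta E^{\theta+k}\Big[\xi-\int_0^Tg^*(\theta_t)\,dt\Big]\le\sup_\theta E^{\theta+k}Y_1\le V_T+CA_1(\nu^2+|a|^2).
\]
Thus $\gamma_T\le CA_1$. Apply \eqref{recursion} with $s=1$ and $\delta=V_T-V_{T-1}$, and then \eqref{linear} and \eqref{Gshift}. For every integer $\tau\ge1$ we obtain
\begin{equation}\label{renewal}
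\gamma_T\le e^{C_\tau\nu^2}(V_T-V_{T-1})+Me^{-\omega\tau}\Gamma_T,\qquad T\ge1+\tau,
\end{equation}
where $M$ does not depend on $\tau$.

Fix $t\in[0,1)$ and an integer $J\ge1$. For $0<\lambda\le\omega/2$, put $\mathcal S=\sum_{j=0}^Je^{\lambda j}\gamma_{t+j}$. The definition of $\Gamma$ gives
\[
\sum_{j=0}^Je^{\lambda j}\Gamma_{t+j}\le C_1(1+\mathcal S),
\]
where $C_1$ depends only on $\omega$. Put $U_j=V_\infty-V_{t+j}$. Summation by parts and Lemma \ref{subgame} give
\[
\sum_{j=1}^Je^{\lambda j}(U_{j-1}-U_j)\le U_0+(e^\lambda-1)\sum_{j=0}^{J-1}e^{\lambda j}U_j\le C\nu^2\big(1+(e^\lambda-1)\mathcal S\big).
\]
Choose $\tau$ so that $Me^{-\omega\tau}C_1\le1/4$ in \eqref{renewal}. Sum \eqref{renewal} over $T=t+j$ with weights $e^{\lambda j}$, using $\gamma_{t+j}\le C$ for $j\le\tau$. The result is
\[
\mathcal S\le C_\mu+C_\mu(e^\lambda-1)\mathcal S+\mathcal S/4,
\]
with $C_\mu$ independent of $\lambda,t,J$. For small enough $\lambda$, the sum $\mathcal S$ is therefore bounded uniformly in $t$ and $J$. Hence $\gamma_T\le C_\mu e^{-\lambda T}$, and the same bound follows for $\Gamma_T$.
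\end{proof}

\begin{theorem}[Stability theorem]\label{main}
Let $B,\Sigma,H$ be constant matrices, and let $g:\R^{d+d'}\to\R$ be convex and $\mu$-Lipschitz with $g(0)=0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $(B,\Sigma)$ is stabilizable and $(H,B)$ is detectable.
\item[(ii)] The MMSE is stable.
\item[(iii)] There are $C_\mu,\lambda>0$ such that, for all $T>0$ and $a\in\R^n$,
\[
0\le R_T(a)-V_T\le C_\mu(1+|a|^2)e^{-\lambda T}.
\]
\end{enumerate}
The constants in (iii) can be chosen to depend only on the system and on $\mu$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii). Use feedback steering in \eqref{shift}, and put $\tilde W=W+\int k\,dt$. Then
\begin{equation}\label{wrong}
|x_T^a-\Phi_T(m^a)|\le\xi(\tilde W)^{1/2}+|y_T|.
\end{equation}
Under $P^\theta$, Proposition \ref{perturb} applies with $h=\theta+k$, $b=|a|$, $\ell=g^*(\theta)$ and $q=|k|$. Square \eqref{wrong}, use \eqref{crude} for the cross term, and take the supremum over $\theta$. This gives
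\[
R_T(a)-V_T\le M|a|^2\Gamma_T+M|a|\sum_{0\le j<T}e^{-2c_0j}\Gamma_{T-j}+C(\nu^2+|a|^2)e^{-2c_0T}.
\]
By \eqref{Gshift}, the right side is at most $M(1+|a|^2)\Gamma_T$. Lemma \ref{decay} gives (iii), which clearly implies (ii).

(ii)$\Rightarrow$(i). Let $\Pi$ be the orthogonal projection onto $\CC$. Since $x_T$ and $\Phi_T(m^a)$ lie in $\CC$,
\[
|x_T^a-\Phi_T(m^a)|^2=\operatorname{dist}(e^{BT}a,\CC)^2+\big|x_T-\big(\Phi_T(m^a)-\Pi e^{BT}a\big)\big|^2.
\]
Hence $R_T(a)-V_T\ge\operatorname{dist}(e^{BT}a,\CC)^2$. So (ii) forces $B$ to be stable on $\R^n/\CC$, which is stabilizability.

If $a$ is unobservable, then $m^a=m$. Inequality \eqref{pyth} with $\zeta=\hat x_T-e^{BT}a$ gives $R_T(a)-V_T\ge|e^{BT}a|^2$. So (ii) also forces detectability.
\end{proof}

For $0<S\le T$, define the \emph{window estimator}
\[
\zeta_T^S=\bar x_T+\Psi_S(I^{(T-S)}).
\]
It applies the MMSE of horizon $S$ to the most recent observations, with the observer as initial condition. The map $\Psi_S$ does not depend on $T$ or on $a$.

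\begin{theorem}[Steady state theorem]\label{steady}
Under Assumption \ref{SD}, there are $C_\mu,\lambda>0$, depending only on the system and on $\mu$, such that for all $0<S\le T$ and $a\in\R^n$,
\begin{gather*}
0\le V_\infty-V_S\le C_\mu e^{-\lambda S},\\
0\le\Eg\big[|x_T^a-\zeta_T^S|^2\big]-V_T\le C_\mu\big(e^{-\lambda S}+|a|^2e^{-\lambda T}\big).
\end{gather*}
\end{theorem}

\begin{proof}
The first line follows from Lemmas \ref{subgame} and \ref{decay}, since $\gamma_S\le\Gamma_S$. For the second, condition on $\F_{T-S}$ and discard the penalty before time $T-S$. This gives
\[
\Eg\big[|x_T^a-\zeta_T^S|^2\big]\le\sup_\theta E^\theta R_S(e_{T-S}).
\]
Now use Theorem \ref{main}(iii), \eqref{ebound} and $V_S\le V_T$.
\end{proof}

\section{A rate independent of the size of the uncertainty}

The rate found in Lemma \ref{decay} deteriorates as $\mu$ grows. We remove this dependence when the uncertainty is comparable in all directions, in the sense that
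\begin{equation}\label{round}
g(z)\ge\varrho\mu|z|\quad\text{for all }z
\end{equation}
with a fixed $\varrho>0$. For $\kappa$-ignorance in both equations, \eqref{round} holds with $\mu=\kappa\sqrt{d+d'}$ and $\varrho=1/\sqrt{d+d'}$.

The idea is to fade the observed residual in gradually, replacing the missing part by simulated noise. This also scales down the true drift. The room left in the prior set then absorbs the unknown initial error, except on an event of very small probability.

\begin{lemma}\label{ramp}
Assume \eqref{round} and $\mu\ge1$. There are $\beta_0\in(0,\omega]$ and $c>0$, depending only on the system and on $\varrho$, with the following property. For $0<\beta\le\beta_0$ and $T>0$ there is a Borel map $\Lambda_T$ such that, for all $\tau\ge0$ and all initial states $a\in\R^n$,
\begin{equation}\label{rampbound}
\begin{aligned}
\Eg\big[|e_{\tau+T}-\Lambda_T(I^{(\tau)})|^2\big]\le{}&V_T+Ce^{-\beta T}(\nu^2+b^2)+Mb^2\Gamma_T\\
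&+M\varepsilon\sum_{0\le j<T}\beta e^{-\beta j}\Gamma_{T-j}.
\end{aligned}
\end{equation}
Here $b=|a|e^{-c_0\tau}$ and $\varepsilon=\exp(-c\mu^2/\beta^2)$. The constants $C$ and $M$ do not depend on $\beta$ or $\tau$.
\end{lemma}

\begin{proof}
Put $\alpha_t=1-e^{-\beta t}$. Let $W'$ be an independent Brownian motion, and let $E'$ denote integration over $W'$. Let $(e',I')$ solve \eqref{error} from $0$ with noise $\int\sqrt{1-\alpha^2}\,dW'$. Define
\[
\tilde I=\int_0^\cdot\alpha_t\,dI_t^{(\tau)}+I',\qquad\Lambda_T(I^{(\tau)})=E'\Psi_T(\tilde I).
\]
The estimates below show that this integral exists almost surely.

Let $y$ solve
\[
\dot y_t=(B+\Sigma F)y_t+\dot\alpha_te_{\tau+t},\qquad y_0=0,
\]
and put $k=(-Fy,Hy)$. Set
\[
\tilde e_t=\alpha_te_{\tau+t}+e'_t-y_t,\qquad d\tilde W_t=\alpha_t\,dW_t^{(\tau)}+\sqrt{1-\alpha_t^2}\,dW_t'+k_t\,dt.
\]
By the product rule, $(\tilde e,\tilde I)$ solves \eqref{error} from $0$ with noise $\tilde W$. Hence $\xi(\tilde W)=|\tilde e_T-\Psi_T(\tilde I)|^2$, and
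\begin{equation}\label{decomp}
e_{\tau+T}-\Lambda_T(I^{(\tau)})=E'[\tilde e_T-\Psi_T(\tilde I)]+e^{-\beta T}e_{\tau+T}+y_T.
\end{equation}

Fix a prior $P^\theta$ with finite expected penalty. Then $\tilde W$ is a Brownian motion with drift $h_t=\alpha_t\theta_{\tau+t}+k_t$. Since $\beta\le c_0$,
\[
|y_t|+|k_t|\le C\beta e^{-\beta t}\int_0^te^{-c_0(t-r)}|e_{\tau+r}|\,dr.
\]
Under $P^\theta$, the vector $e_{\tau+r}$ is the sum of a term bounded by $C(\mu+be^{-2c_0r})$ and a centered Gaussian vector with bounded covariance. Therefore
\begin{equation}\label{kbound}
|y_t|+|k_t|\le C\beta e^{-\beta t}(\mu+be^{-c_0t}+G_t),
\end{equation}
where $G_t\ge0$ and, by Jensen's inequality, $E\exp(G_t^2/C)\le C$. In particular, $h$ satisfies the moment hypothesis of Proposition \ref{perturb}.

By \eqref{round},
\[
z\cdot h_t-g(z)=\alpha_t\big(z\cdot\theta_{\tau+t}-g(z)\big)+z\cdot k_t-e^{-\beta t}g(z)\le g^*(\theta_{\tau+t})+q_t|z|,
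\]
where $q_t=(|k_t|-\varrho\mu e^{-\beta t})_+$. Let $s$ be as in Proposition \ref{perturb}. For $t\ge s$ we have $be^{-c_0t}\le\nu\le2\mu$. If $\beta_0$ is small enough, \eqref{kbound} then gives
\[
q_t\le e^{-\beta t}(C\beta G_t-\varrho\mu/2)_+,\qquad\|q_t\|_2\le C\beta e^{-\beta t}\varepsilon.
\]

Square \eqref{decomp}, and apply Jensen's inequality and Proposition \ref{perturb} to its first term. The last two terms of \eqref{decomp} have $L^2$ norm at most $Ce^{-\beta T}(\nu+b)$. By \eqref{crude}, they contribute at most $Ce^{-\beta T}(\nu^2+b^2)$, including the cross term. Subtracting the penalty and taking the supremum over $\theta$ gives \eqref{rampbound}.
\end{proof}

\begin{theorem}[Uniform rate theorem]\label{uniform}
Suppose that Assumption \ref{SD} and \eqref{round} hold. There are $\lambda,C_\varrho>0$, depending only on the system and on $\varrho$, such that the following hold for every $\mu>0$.
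\begin{enumerate}
\item[(i)] The bounds of Theorems \ref{main} and \ref{steady} hold with this $\lambda$, with prefactors $C_\mu$ that may depend on $\mu$ and $\varrho$.
\item[(ii)] $0\le V_\infty-V_S\le C_\varrho(1+\mu)^2e^{-\lambda S}$ for all $S>0$.
\item[(iii)] For each $S>0$ there is a Borel map $\Lambda_S$ such that, for all $T\ge S$ and $a\in\R^n$,
\[
\Eg\big[|x_T^a-\bar x_T-\Lambda_S(I^{(T-S)})|^2\big]\le V_S+C_\varrho(1+\mu)^2e^{-\lambda S}+C_\mu|a|^2e^{-\lambda T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mu\le1$, then $g$ is $1$-Lipschitz. The proofs of Section 4 with $\mu=1$ give all three claims, with $\Lambda_S=\Psi_S$. We treat $\mu\ge1$ and take the smaller of the two rates at the end.

Let $\beta\le\beta_0$ and $\lambda=\beta/2$. For a finite $T_1$, put $L=1+\sup_{T\le T_1}e^{\lambda T}\gamma_T$. For $T\le T_1$ we have
\[
\Gamma_T+\sum_{0\le j<T}\beta e^{-\beta j}\Gamma_{T-j}\le CLe^{-\lambda T}.
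\]
So there is $M_1=e^{C\nu^2}$, independent of $\beta,\tau,T_1$, such that the right side of \eqref{rampbound} is at most
\begin{equation}\label{ramp2}
V_T+Ce^{-\beta T}(\nu^2+b^2)+M_1(b^2+\varepsilon)Le^{-\lambda T}.
\end{equation}
Since $V_T\le V_{\tau+T}$, it follows that
\[
\gamma_{\tau+T}\le Ce^{-\beta T}+M_1(e^{-2c_0\tau}+\varepsilon)Le^{-\lambda T}.
\]
Together with $\gamma\le C$ on $[0,\tau]$, this gives
\[
L\le Ce^{\lambda\tau}+M_1e^{\lambda\tau}(e^{-2c_0\tau}+\varepsilon)L.
\]
Choose $\tau$ with $e^{c_0\tau}=4M_1$, so that $e^{\lambda\tau}\le4M_1$. Next choose $\beta$ so that
\[
16M_1^2\exp(-c\mu^2/\beta^2)\le1\quad\text{for all }\mu\ge1.
\]
This is possible with $\beta$ independent of $\mu$, because $\log M_1\le4C\mu^2$. We obtain $L\le CM_1+L/2$. Hence $L\le CM_1$, uniformly in $T_1$.

Thus $\Gamma_T\le CM_1e^{-\lambda T}$, and the proofs of Section 4 give (i). Moreover, $M_1\varepsilon L\le C$. Using \eqref{ramp2} with $(S,T-S)$ in place of $(T,\tau)$ gives (iii). Finally, (ii) follows from (iii) by taking $a=0$ and letting $T\to\infty$.
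\end{proof}

\begin{remark}
The Bayes filters of the individual priors do not forget at a uniform rate. For example, take $B=-1$, $\Sigma=1$, $H=0$ and the signal drift $\mu\operatorname{sgn}(x_t)$. The filter is then the distribution of a double-well diffusion with barrier $\mu^2/2$, whose relaxation time is exponential in $\mu^2$.
\end{remark}

\begin{remark}
Condition \eqref{round} cannot be dropped from (ii). Take $B=0$, $\Sigma=H=1$ and $g(z)=\mu|z_2|$, so that only the observation is uncertain. The estimator $0$ gives $V_T\le T$. Let $\theta_2$ be $-x$ truncated to $[-\mu,\mu]$. On the event $\{\sup_{t\le T}|x_t|\le\mu\}$, the observation coincides with a Brownian motion independent of $x$. For $T=\mu^2/4$, this event has probability at least $3/4$. Every estimator then errs by more than $\sqrt T/2$ with probability at least $0.6-0.25$. Hence $V_\infty-V_S\ge\mu^2/50-S$ for all $S$, which is incompatible with (ii).
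\end{remark}

\section{Convergence of the estimators}

By \eqref{pyth} and Theorem \ref{main}, the wrongly and correctly initialized MMSEs always merge under the worst-case prior:
\begin{equation}\label{mergestar}
E^*|\Phi_T(m^a)-\Phi_T^a(m^a)|^2\le R_T(a)-V_T\le C_\mu(1+|a|^2)e^{-\lambda T}.
\end{equation}
In two cases we can pass to priors that do not depend on the horizon.

\begin{theorem}\label{merge}
Under Assumption \ref{SD}, there is $\mu_0>0$, depending only on the system, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $\mu\le\mu_0$ and $\theta\in\Theta$ is arbitrary, or
\item[(b)] $\mu$ is arbitrary, $g$ has a Lipschitz gradient with $\nabla g(0)=0$, and $\theta=0$.
\end{enumerate}
Then there are $C',\lambda'>0$, depending only on the system and on $g$, such that for all $a\in\R^n$,
\begin{align}
E^\theta|\Phi_T(m^a)-\Phi_T^a(m^a)|^2&\le C'(1+|a|^2)e^{-\lambda'T},&&T>0,\label{m1}\\
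E^\theta|\zeta_T^S-\Phi_T^a(m^a)|^2&\le C'\big(e^{-\lambda'S}+|a|^2e^{-\lambda'T}\big),&&0<S\le T-1.\label{m2}
\end{align}
\end{theorem}

\begin{proof}
Let $\lambda$ be the rate of Section 4, taken for $\mu=1$ in case (a). Let $P_S^*$ be the worst-case prior of horizon $S$. The constants $C',\lambda'$ may change from line to line. We claim that
\begin{equation}\label{transfer}
P^\theta(G)\le C'e^{-\lambda'S}+C'e^{\lambda S/8}P_S^*(G)^{1/2},\qquad G\in\F_S.
\end{equation}

In case (a), the density $dP^\theta/dP_S^*$ has norm at most $e^{2\mu^2S}$ in $L^2(P_S^*)$. So \eqref{transfer} holds with $\mu_0=\min(1,\sqrt\lambda/4)$.

In case (b), $g$ is nonnegative with a Lipschitz gradient, so $|\nabla g|^2\le C'g$. On the horizon $S$, Lemma \ref{excess} gives $\theta^*=\nabla g(Z)$. For $0<r\le S$,
\[
E_\PP\int_0^{S-r}|\theta_t^*|^2dt\le C'(Y_0-E_\PP Y_{S-r})\le C'(V_S-V_r)\le C'e^{-\lambda r}.
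\]
Hence $\int_0^S|\theta_t^*|^2dt\le1+\mu^2r$ outside an event of $\PP$-probability at most $C'e^{-\lambda r}$. Stop the density $d\PP/dP_S^*$ when this bound is first exceeded. The stopped density has norm at most $e^{(1+\mu^2r)/2}$ in $L^2(P_S^*)$. The choice $r=S\min(1,\lambda/(4\mu^2))$ gives \eqref{transfer}.

Now let $X$ be an $\F_S$-measurable vector with $E_{P_S^*}|X|^2\le C'e^{-\lambda S}$ and $E^\theta|X|^4\le C'$. Apply \eqref{transfer} to $G=\{|X|^2>e^{-\lambda S/2}\}$. The Markov and Cauchy-Schwarz inequalities give
\begin{equation}\label{transfer2}
E^\theta|X|^2\le C'e^{-\lambda'S}.
\end{equation}
Take $S=T$, and let $X$ be the difference in \eqref{m1} divided by $(1+|a|^2)^{1/2}$. The two hypotheses follow from \eqref{mergestar}, and from \eqref{crude} and \eqref{wrong}. This proves \eqref{m1}.

For \eqref{m2}, put $s=T-S\ge1$ and $\eta=\Phi_S^{x_s^a}((m^a)^{(s)})$. Given $\F_s$, the vector $\zeta_T^S-\eta$ is the difference in \eqref{m1} for the horizon $S$ and the initial state $e_s$. By \eqref{ebound}, it satisfies the required bound.

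The vector $X=\Phi_T^a(m^a)-\eta$ does not depend on $a$, and $E^\theta|X|^4\le C'$ by \eqref{crude}. Let $P^\circ$ equal $P^\theta$ on $\F_s$, and let it give $W^{(s)}$ the conditional distribution $P_S^*$. Inequality \eqref{pyth}, applied with the past frozen, yields $E_{P^\circ}[|X|^2|\F_s]\le\Delta_s$. By \eqref{linear} and Lemma \ref{decay},
\[
E_{P^\circ}|X|^2\le E^\theta\Delta_s\le C'e^{-\lambda S}.
\]
Conditioning on $\F_s$ and Jensen's inequality show that \eqref{transfer} holds for $G\in\F_T$, with $P^\circ$ in place of $P_S^*$. So \eqref{transfer2} holds for this $X$, and \eqref{m2} follows.
\end{proof}

\begin{remark}
For $\kappa$-ignorance with large $\kappa$, we have proved stability of the worst-case risk and the merging property \eqref{mergestar}. We do not know whether \eqref{m1} then holds under every prior.
\end{remark}

\section{Appendix}

The following standard results were used above.

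\begin{theorem}[El Karoui, Peng and Quenez \cite{EPQ}]\label{bsdefacts}
Let $g$ be as in Section 2 and let $\xi\in L^2(\F_T,\PP)$. Then \eqref{bsde} has a unique square integrable solution. For $s\le t\le T$,
\[
Y_s=\operatorname*{ess\,sup}_{\theta\in\Theta}E^\theta\Big[Y_t-\int_s^tg^*(\theta_r)\,dr\,\Big|\,\F_s\Big].
\]
Since $g$ is deterministic and time-independent, uniqueness has the following consequence. If $\xi=\phi(X,W^{(s)})$ with $X$ being $\F_s$-measurable, then $Y_s=\psi(X)$, where $\psi(u)$ is the $g$-expectation of $\phi(u,W)$ on the horizon $T-s$.
\end{theorem}

\begin{theorem}[F\"ollmer \cite{Fo}; see also Lehec \cite{Le}]\label{entropy}
If $D(Q\|\PP)<\infty$ on $\F_T$, there is a progressively measurable $h$ such that $W-\int h\,dt$ is a $Q$-Brownian motion and
\[
D(Q\|\PP)=\frac12E_Q\int_0^T|h_t|^2dt.
\]
Conversely, suppose that $\tilde W-\int h\,dt$ is a Brownian motion on some filtered probability space and that $E\int_0^T|h_t|^2dt<\infty$. Then the distribution of $\tilde W$ has finite entropy, and its drift is $E[h_t\,|\,\tilde W_r,\ r\le t]$.

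By Girsanov's formula, if two such laws $Q,Q'$ have drifts $h,h'$, and either $h'$ or $dQ/dQ'$ is bounded, then
\[
D(Q\|Q')=\frac12E_Q\int_0^T|h_t-h'_t|^2dt.
\]
\end{theorem}

\end{document}
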